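# Sharp Generalization Analysis of Federated Zeroth-Order Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bounds of Chen, Chen, Gu and Deng for federated zeroth-order optimization (FedZO) need either Lipschitz losses, or sub-Weibull gradient noise and the Polyak–Łojasiewicz (PL) condition. In the second case they also contain the training risk as an additive term. This paper determines which tail condition is needed. Consider smooth non-convex losses, $N$ clients with $n$ samples each, and $T$ rounds with step sizes $\eta_1/t$. Let $a$ be the smoothness constant times the effective initial step size. If the noise has a bounded moment of any order $p>2$, the worst-case generalization error is $\Theta(T^a/(nN))$ in the range $T^a\log(eT)\le nN$. The threshold is exact: at $p=2$ the worst case is $T^{2a}/(nN)$ up to a logarithm, and for $p<2$ it is unbounded. The result depends on the random search directions. With exact gradients in dimension $d>p$, the error can reach $T^{2ad/(d+p)}/(nN)$. We also lower the exponent to $a/(1+a)$ for nonnegative losses with bounded initial risk, and extend the main bound to asynchronous FedZO.

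## 1 Introduction

FedZO [2] trains a shared model when clients can evaluate their losses but cannot differentiate them. Chen et al. [1] gave its first generalization bounds using on-average model stability [3]. For Lipschitz, $\beta$-smooth losses they obtain $O(((nN)^{-1}+\mu)T^{a_+}\log T)$. Here $\mu$ is the smoothing parameter, $b_2$ is the number of directions, and $a_+=(1+\sqrt{d/b_2})\beta\eta_1$. Their refined bound allows sub-Weibull noise. It requires the PL condition and $b_2>d$, and it includes the training risk, which need not vanish as $n$ grows.

Related work leaves the role of the tails open. For SGD, Hardt et al. [4] obtain $T^{a/(1+a)}/n$ for bounded Lipschitz losses. Nikolakakis et al. [5] obtain $T^a/n$ for Lipschitz losses, and a lower bound of order $T^{\log(1+a)}/n$ for smooth losses. The zeroth-order bounds in [6, 7] assume Lipschitz losses and a small $\mu$. Zeng et al. [8] remove both restrictions for convex-concave problems by working with a smoothed surrogate loss, an idea we also use. The heavy-tailed non-convex bounds in [9] concern stationarity rather than risk. The zeroth-order results just cited at best match their first-order counterparts.

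The difficulty is that a moment condition controls a sample's noise at each *fixed* model. The trained model depends on that sample and may land where its noise is unusually large. We show that exact gradients can steer the model to such points, while a fixed number of random directions cannot do so precisely enough. Our contributions are the following.

- *Optimal bounds under heavy tails.* Smoothness and any moment $p>2$ give the rate $T^a/(nN)$. We need no Lipschitz condition, PL condition, lower bound on $b_2$, or vanishing $\mu$, and there is no training-risk term. The bound also covers asynchronous FedZO.
- *An exact threshold and a separation.* Lower bounds show that the rate and the condition $p>2$ are optimal. For $2<p<d$, the first-order method is worse than FedZO by a power of $T$ in the worst case.
- *A smaller exponent for nonnegative losses.* Under weaker assumptions than the heavy-tailed analysis of [1], we obtain $T^{a/(1+a)}\log T/(nN)$.

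## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Client $i\in[N]$ holds $S_i=\{z_{ij}\}_{j=1}^n$ drawn from $\mathcal D_i$, and all samples are independent. For $w\in\mathbb R^d$, let

$$F_i(w)=\mathbb E_{z\sim\mathcal D_i}f_i(w;z),\qquad F=\frac1N\sum_iF_i,\qquad F_S(w)=\frac1{nN}\sum_{i,j}f_i(w;z_{ij}).$$

The gradient of a function $\phi$ is estimated from i.i.d. directions $v_1,\dots,v_{b_2}$ by

$$\tilde\nabla\phi(w)=\frac1{b_2}\sum_{l=1}^{b_2}\frac{\phi(w+\mu v_l)-\phi(w)}{\mu}\,v_l .$$

The directions may have any rotation-invariant law with $v\ne0$ almost surely and $\mathbb E|v|^6<\infty$. Define $\lambda$ and $\nu$ by $\mathbb Evv^\top=\lambda I$ and $\nu=\mathbb E|v|^4$.

In round $t$ the server picks a uniform set $\mathcal M_t$ of $M$ clients. Each of them draws $b_1\le n$ local samples uniformly with replacement, forms their average loss $\ell_{i,t}$, and draws its own fresh directions. From a fixed $w^1$, the update studied in [1] is

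$$w^{t+1}=w^t-\frac{\eta_t}{M}\sum_{i\in\mathcal M_t}\tilde\nabla\ell_{i,t}(w^t),\qquad \eta_t=\frac{\eta_1}t.\tag{1}$$

For $T\ge2$, the generalization error is $\mathrm{gen}=\mathbb E[F(w^T)-F_S(w^T)]$. We put $B=Mb_1$ and $k=\min\{b_2,d\}$.

**Remark 1.** Lemma 4 of [1] takes $v$ uniform in the unit ball, so that $\lambda=1/(d+2)$, whereas its Lemma 5 corresponds to the normalization $\lambda=1$. Our results cover both.

**Definition 1** ([1, 3]). An algorithm $A$ is $\ell_1$ on-average model $\epsilon$-stable if $\frac1{nN}\sum_{i,j}\mathbb E|A(S)-A(S^{(ij)})|\le\epsilon$, where $S^{(ij)}$ replaces $z_{ij}$ by an independent copy.

## 3 Generalization of FedZO under Moment Conditions

**Assumption 1** (Smoothness). Every $\nabla f_i(\cdot;z)$ is $\beta$-Lipschitz, and $f_i(w^1;z)$ and $\nabla f_i(w^1;z)$ are integrable.

**Assumption 2** (Noise moment of order $p$).
$$\sigma_p:=\sup_{i,w}\|\nabla f_i(w;z)-\nabla F_i(w)\|_p<\infty,\qquad z\sim\mathcal D_i .$$

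An $L$-Lipschitz loss has $\sigma_p\le2L$ for all $p$. Sub-Weibull$(\theta,K)$ noise $X$, meaning $\mathbb E\exp((|X|/K)^{1/\theta})\le2$, has $\sigma_p\le C_\theta Kp^\theta$ for all $p\ge1$. The converse holds up to constants [10, Theorem 2.1].

In [1] the noise is centered at the local empirical gradient. Its conditional mean given the sample is $1-1/n$ times our noise. By Jensen's inequality, that assumption therefore implies ours for every $p$ when $n\ge2$.

The bounds are expressed through

$$a=\lambda\beta\eta_1,\qquad\gamma=\sqrt{\lambda^2+\nu/b_2},\qquad h=\gamma\beta\eta_1,\qquad\Gamma=e^4\big(5(1+h)^4\big)^h,$$

$$\varepsilon=\frac{2h\Gamma}{nN}\,T^a\sum_{t<T}t^{-1-a}\le 2h\Gamma\min\Big\{1+\frac1a,\ \log(eT)\Big\}\frac{T^a}{nN}.$$

Both normalizations in Remark 1 give $a<a_+$. For unit-ball directions $\gamma\le1$, so $\Gamma$ is bounded by an absolute constant under the step sizes of [1]. For $\lambda=1$, the constant $\Gamma$ depends on $d$ and $b_2$, but the exponent $a$ does not.

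**Table 1.** Leading terms for smooth non-convex losses. The bounds of [1] are evaluated at $\mu=1/(nN)$. Ours allow a constant $\mu$.

| Result | Generalization error | Further assumptions |
|---|---|---|
| [1, Cor. 1] | $O(T^{a_+}\log T/(nN))$ | Lipschitz |
| [1, Cor. 2] | $O(T^{a_+}\log T/(nN)+\mathbb EF_S(w^T))$ | $f_i\ge0$, sub-Weibull, PL |
| Theorem 2 | $O(T^{a/(1+a)}\log T/(nN))$ | $f_i\ge0$, $p=2$ |
| Theorems 3, 4(a) | $\Theta(T^a/(nN))$ | any $p>2$ |
| Theorems 1, 4(b) | $\tilde\Theta(T^{2a}/(nN))$ | $p=2$ |
| Theorem 5 (first order) | $\Omega(T^{2ad/(d+p)}/(nN))$ | $2<p<d$ |

### 3.1 Generalization Analysis under Finite Variance

**Theorem 1.** Under Assumptions 1 and 2 with $p=2$, FedZO is $\ell_1$ on-average model $(\sigma_2\varepsilon/\beta)$-stable for all $b_2\ge1$ and $\mu>0$. Moreover,
$$|\mathrm{gen}|\le\frac{\sigma_2^2}{\beta}\Big(\varepsilon+\frac{nN}{B}\varepsilon^2\Big).$$

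The stability bound is $O(T^a/(nN))$, which improves the rates in Theorems 2 and 3 of [1]. For $L$-Lipschitz losses, combining it with [1, Theorem 1(a)] gives $|\mathrm{gen}|\le L\sigma_2\varepsilon/\beta$.

The heavy-tailed proofs in [1] use nonnegative losses and treat the initial risk as a constant. In that setting a smaller exponent is available.

**Theorem 2.** Assume in addition that $f_i\ge0$. Let $\Psi=\min\{T^a,(BT)^{a/(1+a)}\}$. If $\Psi\log(eT)\le nN$, then
$$|\mathrm{gen}|\le C\big(\sigma_2^2+F(w^1)+\mu^2\big)\frac{\Psi\log(eT)}{nN}.$$
The constant $C$ depends only on $\beta$, $\eta_1$ and the law of $v$. For unit-ball directions it depends only on $\beta$ and $\eta_1$.

### 3.2 Optimal Guarantees under Heavy Tails

The quadratic term in Theorem 1 has order $T^{2a}/(BnN)$. It arises because a sample drawn in the first round can move the output by $T^a/B$. Our main theorem removes this term without using nonnegativity or the initial risk.

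**Theorem 3.** Let Assumptions 1 and 2 hold with $p>2$, and put
$$\mathcal E=\frac{\sigma_2^2}{\beta}\,\varepsilon^2\Big(2+\frac{6h\Gamma\log(eT)}B\Big).$$

(a) If $p>k$, then for every $\mu>0$,
$$|\mathrm{gen}|\le C_{p,k}\frac{\sigma_p\sigma_2}{\beta}\,\varepsilon+\mathcal E .$$
For $p\ge3k$, the constant $C_{p,k}$ is bounded by an absolute constant.

(b) For every $p>2$, $d$, $b_2$ and $\mu>0$,
$$|\mathrm{gen}|\le C\,\frac{\sigma_p(\sigma_2+b_1\beta\mu)}{\beta}\,\varepsilon+\mathcal E,$$
where $C$ depends only on $p$, $d$, $b_2$ and the law of $v$.

When $T^a\log(eT)\le nN$, we have $\mathcal E=O(\varepsilon)$, so both bounds are $O(T^a/(nN))$. This range includes every regime in which the bounds of [1] tend to zero. Taking $p=3k$ in part (a) gives the following.

**Corollary 1.** Under Assumption 1 and sub-Weibull$(\theta,K)$ noise,
$$|\mathrm{gen}|\le C_\theta\,k^\theta K^2\varepsilon/\beta+\mathcal E .$$

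### 3.3 Lower Bounds and Comparison with First-Order Learning

Below, $c_a>0$ depends only on $a$.

**Theorem 4.** Fix $\beta,\sigma>0$ and any parameters of FedZO.

(a) There is a problem satisfying Assumption 1, with $\sigma_p=\sigma$ for all $p$, such that
$$\mathrm{gen}=\frac{\sigma^2}{\beta nN}\Big(\prod_{t<T}\big(1+\tfrac at\big)-1\Big)\ge c_a\frac{\sigma^2T^a}{\beta nN}.$$
For $1\le p<2$, gen is unbounded over the problems with $\sigma_p\le\sigma$.

(b) There is a problem satisfying Assumption 1, with $\sigma_2\le\sigma$, such that
$$\mathrm{gen}\ge c_a\frac{\sigma^2T^{2a}}{\beta B\,nN\log(eT)}.$$

The worst-case exponent of FedZO therefore jumps from $2a$ to $a$ as $p$ passes $2$. Now replace $\tilde\nabla$ in (1) by $\lambda\nabla$, which gives the first-order method with the same effective step sizes.

**Theorem 5.** Let $M=b_1=1$, $2<p<d$ and $T\ge T_0(a,d,p)$. For all $n$ and $N$, there is a problem satisfying Assumption 1, with $\sigma_p\le\sigma$, on which the first-order method has
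$$\mathrm{gen}\ge c_a\frac{\sigma^2}{\beta nN}\,T^{2ad/(d+p)}.$$

**Remark 2.** FedZO converges to the first-order method as $b_2\to\infty$ and $\mu\to0$. Consequently, the constant in Theorem 3(b) cannot be uniform in $b_2$ when $p<d$, and the factor $k^\theta$ in Corollary 1 cannot be dropped. Both facts are proved in Appendix B.5.

The losses in Theorems 4 and 5 are not bounded below, so these results are consistent with Theorem 2.

## 4 Guarantees for Asynchronous FedZO

In the asynchronous model of [1], all clients participate, so $M=N$, and

$$w^{t+1}=w^t-\frac{\eta_t}{N}\sum_{i=1}^N\tilde\nabla\ell_{i,s_i(t)}\big(w^{s_i(t)}\big),\qquad\max\{1,t-t_0\}\le s_i(t)\le t.\tag{2}$$

We call $\tilde\nabla\ell_{i,s}(w^s)$ the *message* $(i,s)$, and $s$ its *stamp*. Each message has its own minibatch and directions. The server may apply the same message in several rounds. The delays are independent of the data, minibatches and directions.

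**Theorem 6.** Theorems 1 and 3 and Corollary 1 hold for (2), with $\Gamma$ multiplied by $(1+t_0)^h$.

For $p>2$, the leading term is $O((1+t_0)^hT^a/(nN))$. With unit-ball directions and the step sizes of [1], we have $h\le1/4$. At $\mu=1/(nN)$, Corollary 3 of [1] has leading terms $T^{2\beta\eta_1}(\log T+t_0\sqrt{\log T})/(nN)+\mathbb EF_S(w^T)$. Unlike that bound, ours recovers the synchronous result at $t_0=0$.

## 5 Conclusion

Any noise moment above two gives FedZO the generalization rate of bounded noise. Finite variance does not, and the statement fails for exact gradients when $p<d$. Three questions remain open: the logarithmic gap at $p=2$, the best dependence on $d$ and $b_2$ in Theorem 3(b), and the sharpness of Theorem 2. We have not addressed the optimization bounds of [1].

# Appendix

## A. Notations

We treat (1) and (2) together. The synchronous case has $s_i(t)=t$ and $t_0=0$. In the asynchronous case we condition on the delays.

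| Notation | Meaning |
|---|---|
| $D$ | $1+t_0$, which bounds the number of uses of one message |
| $\Gamma$ | $e^4(5D(1+h)^4)^h$ |
| $\mathcal I$ | all client sets and minibatch indices |
| $C,c$ | positive constants that may change between lines |
| $\chi$ | a fixed smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and $0$ outside the ball of radius $2$ |

When $\sigma_2<\infty$, smoothness and $\mathbb E|v|^6<\infty$ make all iterates square integrable. The risks below are then integrable.

## B. Proofs of Main Results

### B.1 Lemmas

The identity in the first lemma is the smoothing identity of [11], averaged over the radius.

**Lemma 1.** There is a rotation-invariant vector $\tilde v$ with finite variance such that $\mathbb E\tilde\nabla\phi(w)=\lambda\,\mathbb E\nabla\phi(w+\mu\tilde v)$ for every smooth $\phi$. For unit-ball directions, $|\tilde v|\le1$. For fixed $w,w'$, the following also hold.

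(a) Let $\phi$ be $\beta$-smooth. With shared directions, $\tilde\nabla\phi(w)-\tilde\nabla\phi(w')$ has mean of norm at most $\lambda\beta|w-w'|$ and total variance at most $\nu\beta^2|w-w'|^2/b_2$. Its $L^2$ norm is thus at most $\gamma\beta|w-w'|$.

(b) If $g=f_i(\cdot;z)-F_i$ and $z\sim\mathcal D_i$ is independent of the directions, then $\|\tilde\nabla g(w)\|_2\le\gamma\sigma_2$.

*Proof.* Given $|v|=\varrho$, the divergence theorem shows that one summand of the estimator has mean $(\varrho^2/d)\,\mathbb E\nabla\phi(w+\mu\varrho u)$, with $u$ uniform in the unit ball. Since $\mathbb E\varrho^2=\lambda d$, we take $\tilde v=\tilde\varrho u$, where $\tilde\varrho$ has the law of $|v|$ reweighted by $\varrho^2$.

Each summand equals $v\int_0^1\langle\nabla\phi(w+x\mu v),v\rangle\,dx$. In (a), the difference of two summands therefore has norm at most $\beta|w-w'||v|^2$. This bounds the variance, and the identity bounds the mean.

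In (b), the mean given $z$ has second moment at most $\lambda^2\sigma_2^2$. The variance given $z$ has expectation at most $\nu\sigma_2^2/b_2$. ∎

**Lemma 2.** Fix the client sets, the stamps, and $\beta$-smooth functions $\ell_{i,s}$. Consider two runs with the same initial point and directions. Add an impulse $e_t$ to the update of the first in round $t$, and an impulse $e'_t$ to that of the second. Suppose these impulses are square integrable and depend only on directions with stamps at most $t$. Then the difference $\Delta_t$ of the runs satisfies
$$\|\Delta_t\|_2\le\Gamma\sum_{r<t}(t/r)^a\|e_r-e'_r\|_2 .$$
If the impulses agree before round $\tau$, this also holds conditionally on the directions with stamps below $\tau$.

*Proof.* By changing one impulse at a time, we may assume that they differ only in round $r$. Put $U_t=\max_{s\le t}\|\Delta_s\|_2$, so that $U_{r+1}=\|e_r-e'_r\|_2$. Directions with stamp $s$ are independent of both iterates at time $s$. Lemma 1(a) gives
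$$U_{t+1}\le(1+h/t)U_t\qquad(t>r).$$
Hence the growth up to time $t_*=\lceil4D(1+h)^4\rceil$ is at most a factor $t_*^h$.

Now let $t'\ge\max\{r+1,t_*\}$ and $t'\le t\le2t'$. Split the difference of each message into its conditional mean, given the directions with smaller stamps, and a centered part. The centered parts of distinct messages are orthogonal in $L^2$, and each message is used at most $D$ times. Their total contribution over rounds $t',\dots,t-1$ thus has squared norm at most
$$D\gamma^2\beta^2U_t^2\sum_{u=t'}^{t-1}\eta_u^2\le x^2U_t^2,\qquad x:=h\sqrt{D/t'}\le\tfrac12 .$$
Bounding the conditional means by Lemma 1(a), we get
$$U_t\le U_{t'}+\sum_{u=t'}^{t-1}\frac auU_u+xU_t .$$
Use $(1-x)^{-1}\le1+2x$, the discrete Gronwall inequality, and $\sum_{u=t'}^{2t'-1}1/u\le1$. This gives
$$U_t\le U_{t'}\exp\Big(2(1+a)x+a\sum_{u=t'}^{t-1}\frac1u\Big).$$
Apply this on the successive blocks starting at $2^j\max\{r+1,t_*\}$, $j\ge0$. Since $a\le h$, block $j$ has $2(1+a)x\le2^{-j/2}$. These numbers sum to less than $4$, so
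$$U_t\le e^4t_*^h(t/r)^aU_{r+1}\le\Gamma(t/r)^aU_{r+1}.$$

For the conditional statement, $r\ge\tau$, and messages with stamps at most $r$ agree in the two runs. The argument is therefore unchanged. ∎

The next lemma is the main tool. Part (a) is Kolmogorov's classical chaining argument. Part (b) shows that rotation invariance reduces the effective dimension of the chaining to one. Chaining along a data-dependent output was used, with mutual information, in [12].

**Lemma 3.** Let $p>2$, let $z$ be independent of $v_1,\dots,v_{b_2}$, and put $\omega_l=v_l/|v_l|$. Let $H_z:\mathbb R^d\to\mathbb R$ be a continuous random function with
$$\|H_z(x)-H_z(y)\|_p\le|x-y|\quad\text{for all fixed }x,y.$$
Let $G^0$ be a function of the directions, and $G$ a function of $z$ and the directions. Then $\mathbb E|H_z(G)-H_z(G^0)|\le C\|R\|_2$ in each of the following cases.

(a) $p>k$, $G-G^0\in\operatorname{span}\{v_l\}$ and $R=|G-G^0|$. Here $C=C_{p,k}$, which is bounded by an absolute constant for $p\ge3k$.

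(b) $d\ge3$, $G^0=\sum_l\langle u,v_l\rangle v_l$ for a fixed $u$, and $G=G^0+\sum_lc_l\omega_l$. Each $c_l$ is a function of $(z,v_l)$, and $R=\max_l|c_l|$. Here $C$ depends only on $p,d,b_2$.

*Proof.* Put $Z=H_z(G)-H_z(G^0)$. It suffices to show that
$$\|Z\mathbf 1\{R\le\rho\}\|_p\le C\rho\quad\text{for all }\rho>0.\tag{3}$$
Indeed, split according to the dyadic size of $R/\|R\|_2$ and apply the Hölder and Chebyshev inequalities. This gives
$$\mathbb E|Z|\le C\|R\|_2\Big(1+\sum_{j\ge1}2^j4^{-(j-1)(1-1/p)}\Big),$$
and the series converges because $p>2$.

**(a)** Condition on the directions. The ball of radius $\rho$ in their span has $2^{-j}\rho$-nets of size at most $(3\cdot2^j)^k$, with the net $\{0\}$ at level $0$. Translate the nets by $G^0$, and join each point at level $j$ to a nearest point at level $j-1$. The largest increment of $H_z$ over these links has $L^p$ norm at most $(3\cdot2^j)^{k/p}2^{1-j}\rho$. Summing over $j$ and using continuity proves (3).

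**(b)** Condition on the radii $|v_l|$, and put
$$u_l=|v_l|^2u,\qquad y_l=\langle u_l,\omega_l\rangle+c_l,\qquad\delta_l=\min\{2,\rho/|u_l|\},\qquad m=\max_l\delta_l|y_l|.$$
Thus $G=\sum_ly_l\omega_l$.

Independently for each $l$, draw $o_l$ uniformly from the unit vectors within distance $\delta_l$ of $\omega_l$. By symmetry, the $o_l$ are independent, uniform on the sphere, and independent of $z$. Given $o=(o_l)$ and $z$, the $\omega_l$ are independent and uniform on the caps of radius $\delta_l$ about the $o_l$. On $\{R\le\rho\}$,
$$|y_l-\langle u_l,o_l\rangle|\le2\rho,\qquad m\le3\rho,\qquad\Big|G-\sum_ly_lo_l\Big|\le b_2m.\tag{4}$$

*Step 1: covering the possible values of $G$.* Let $0<s\le4\rho$. On $\{R\le\rho,\ m\le s\}$, the number $y_l$ lies in
$$I_l=\{y:\ |y|\le s/\delta_l,\ |y-\langle u_l,o_l\rangle|\le2\rho\}.$$
Let $J_l$ be the number of intervals of length $s$ needed to cover $I_l$, with $J_l=0$ if $I_l$ is empty.

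If $\delta_l=2$, then $J_l\le1$. Otherwise $|u_l|=\rho/\delta_l$ and $J_l\le C\min\{1/\delta_l,\rho/s\}$. In this case $I_l\ne\emptyset$ forces $|\langle u_l/|u_l|,o_l\rangle|\le2\delta_l+s/\rho$. That event has probability at most $C(\delta_l+s/\rho)$, because a coordinate of $o_l$ has bounded density for $d\ge3$. So $\mathbb EJ_l\le C$ in both cases.

By (4), on $\{R\le\rho,\ m\le s\}$ the point $G$ lies in a union $\mathcal B_s(o)$ of $\prod_lJ_l$ balls of radius $2b_2s$. This set does not depend on $z$. By independence, $\mathbb E\prod_lJ_l\le C$.

*Step 2: anti-concentration.* We claim that for every cube $Q$ of side $r$,
$$\mathbb P(G\in Q,\ m>s/2\mid o,z)\le C(r/s)^{d-1}.\tag{5}$$
Take a union bound over the index $l$ with $\delta_l|y_l|>s/2$, and condition on the other directions. The other summands of $G$ are then fixed. So $y_l\omega_l$ lies in a fixed set of diameter $r\sqrt d$ and has norm greater than $s/(2\delta_l)$. This confines $\omega_l$ to two antipodal caps of radius $4\sqrt d\,r\delta_l/s$. Their measure is at most $C(r\delta_l/s)^{d-1}$, while $\omega_l$ is uniform on a cap of measure at least $c\delta_l^{d-1}$. This proves (5).

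*Step 3: chaining.* Use nested cubic grids of sides $4\rho2^{-j}$, $j\ge0$. Let $\pi_jx$ be the lower corner of the level-$j$ cube containing $x$. Fix $j\ge1$ and put $r=4\rho2^{-j}$. On a level-$j$ cube $Q$, the increment $H_z(\pi_jx)-H_z(\pi_{j-1}x)$ is a single random variable $X_Q(z)$, with $\|X_Q\|_p\le r\sqrt d$.

Split $\{R\le\rho\}$ according to the events $\{m\le r\}$ and $\{s/2<m\le s\}$ for $s=2r,4r,\dots,4\rho$. Steps 1 and 2 give
$$\mathbb P(G\in Q,\ R\le\rho\mid o,z)\le C\sum_{s=r,2r,\dots,4\rho}(r/s)^{d-1}\,\mathbf 1\{Q\cap\mathcal B_s(o)\ne\emptyset\}.$$
The right side is independent of $z$. The expected number of cubes meeting $\mathcal B_s(o)$ is at most $C(s/r)^d$. Multiply by $|X_Q(z)|^p$, take expectations and sum over $Q$:
$$\mathbb E\big[|H_z(\pi_jG)-H_z(\pi_{j-1}G)|^p\,\mathbf 1\{R\le\rho\}\big]\le Cr^p\sum_s\frac sr\le Cr^p2^j.$$
The resulting $L^p$ norms are at most $C\rho2^{-j(1-1/p)}$, and their sum is at most $C\rho$.

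Finally, condition on the directions. On $\{R\le\rho\}$, the point $\pi_0G$ belongs to a fixed set of at most $C$ points, all within $C\rho$ of $G^0$. Hence $\|(H_z(\pi_0G)-H_z(G^0))\mathbf 1\{R\le\rho\}\|_p\le C\rho$. Since $H_z(\pi_jG)\to H_z(G)$, this proves (3). ∎

### B.2 Proof of Theorem 1 (Synchronous and Asynchronous)

Fix $(i,j)$, and put $z=z_{ij}$ and $g=f_i(\cdot;z)-F_i$. The function $g$ is $2\beta$-smooth, and $-\mathrm{gen}$ is the average of $\mathbb Eg(w^T)$ over $(i,j)$.

Let $Y_s$ count the occurrences of index $j$ in message $(i,s)$, with $Y_s=0$ if client $i$ is not selected. These counts also appear in [1]. They are independent over $s$, with $\mathbb EY_s=B/(nN)$ and $\mathbb EY_s^2\le2B/(nN)$. Define
$$A_s=\sum_{r<T:\ s_i(r)=s}\eta_r(T/r)^a,\qquad\xi_s=\frac{2\beta\gamma\Gamma}{B}Y_sA_s,\qquad\Xi=\sum_s\xi_s .$$
Using $\sum_sA_s^2\le(\sum_sA_s)^2$ and $B\le nN$, we have
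$$\mathbb E\Xi=\varepsilon,\qquad\mathbb E\Xi^2\le\varepsilon^2+\sum_s\mathbb E\xi_s^2\le\frac{3nN}{B}\varepsilon^2.\tag{6}$$

Condition on $\mathcal I$. Let $\bar w^t$ be the run in which the loss of sample $(i,j)$ is replaced by $F_i$. This run is independent of $z$. It can also be written as a run with the original losses and the impulses
$$e_r=\frac{\eta_rY_s}{B}\tilde\nabla g(\bar w^s),\qquad s=s_i(r),$$
where $\tilde\nabla$ uses the directions of message $(i,s)$. Apply Lemma 2 given the data, followed by Minkowski's inequality and Lemma 1(b). This yields
$$\|w^T-\bar w^T\|_2\le\frac{\sigma_2}{2\beta}\,\Xi .\tag{7}$$

The datasets $S$ and $S^{(ij)}$ give the same $\bar w^T$. The stability bound follows from (6), (7) and the triangle inequality.

By independence, $\mathbb E[g(\bar w^T)\mid\mathcal I]=0$ and $\|\nabla g(\bar w^T)\|_2\le\sigma_2$. Smoothness then gives
$$|\mathbb E[g(w^T)\mid\mathcal I]|\le\sigma_2\|w^T-\bar w^T\|_2+\beta\|w^T-\bar w^T\|_2^2\le\frac{\sigma_2^2}{4\beta}(2\Xi+\Xi^2).\tag{8}$$
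Taking expectations and using (6) completes the proof. ∎

### B.3 Proof of Theorem 2

We bound the distance travelled, and then use the burn-in idea of [4].

Write $\hat\phi(w)=\mathbb E\phi(w+\mu\tilde v)$. For a nonnegative $\beta$-smooth loss $f$, we have $|\nabla\hat f|^2\le2\beta\hat f$ and $|\nabla f-\nabla\hat f|\le\beta\mu\,\mathbb E|\tilde v|$. Each summand of $\tilde\nabla f$ has norm at most $|\nabla f||v|^2+\beta\mu|v|^3/2$. Hence
$$\mathbb E|\tilde\nabla f(w)|^2\le C(\hat f(w)+\mu^2).$$

Given the data and the past, the average message in round $t$ thus has mean $\lambda\nabla\hat F_S(w^t)$ and second moment at most $C(\hat F_S(w^t)+\mu^2)$. For $V_t=\mathbb E\hat F_S(w^t)+\mu^2$, smoothness gives
$$V_{t+1}\le(1+C\eta_t^2)V_t-\lambda\eta_t\,\mathbb E|\nabla\hat F_S(w^t)|^2 .$$
So $\sup_tV_t$ and $\sum_t\lambda\eta_t\mathbb E|\nabla\hat F_S(w^t)|^2$ are both at most $CV_1\le C(F(w^1)+\mu^2)$.

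Split $w^T-w^1$ into its drift and martingale parts. Cauchy–Schwarz for the drift and orthogonality for the martingale give
$$\mathbb E|w^T-w^1|^2\le C(F(w^1)+\mu^2)\log(eT).\tag{9}$$

Let $T_1=\lfloor(T^a/B)^{1/(1+a)}\rfloor$. Checking the cases $B\le T^a$ and $B>T^a$ shows that
$$BT_1\le\Psi\le B(T_1+1),\qquad\big(T/(T_1+1)\big)^a\le\Psi .$$
Call $(i,j)$ *early* if it is drawn in the first $T_1$ rounds. There are at most $BT_1$ early pairs.

For an early pair, use $\mathbb E[g(w^1)\mid\mathcal I]=0$ and
$$|g(w^T)-g(w^1)|\le\frac{|\nabla g(w^1)|^2}{4\beta}+2\beta|w^T-w^1|^2.$$
By (9), the early pairs contribute at most $C(\sigma_2^2+F(w^1)+\mu^2)\Psi\log(eT)/(nN)$ to $|\mathrm{gen}|$.

For any other pair, $\Xi$ equals $\Xi'=\sum_{s>T_1}\xi_s$. We have
$$\mathbb E\Xi'\le\frac{C\Psi\log(eT)}{nN},\qquad\sum_{s>T_1}\mathbb E\xi_s^2\le\frac{C\Psi^2}{B(T_1+1)nN}\le\frac{C\Psi}{nN}.$$
Since $\Psi\log(eT)\le nN$, it follows that $\mathbb E(2\Xi'+\Xi'^2)\le C\Psi\log(eT)/(nN)$. Now apply (8). ∎

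### B.4 Proofs of Theorem 3 and Theorem 6

Keep the notation of B.2 and condition on $\mathcal I$. If $\Xi=0$, then $\mathbb E[g(w^T)\mid\mathcal I]=0$ by (8). Otherwise let $\tau$ maximize $\xi_s$, so that $Y_\tau\ge1$.

Let $\hat w^t$ be the run that uses $f_i(\cdot;z)$ in message $(i,\tau)$, and $F_i$ in its place in all other messages. We bound $g(w^T)-g(\hat w^T)$ by smoothness, and $\mathbb Eg(\hat w^T)$ by Lemma 3.

**Step 1: the other uses of the sample.** The argument for (7) gives
$$\|\hat w^t-\bar w^t\|_2\le\frac{\sigma_2}{2\beta}\,\xi_\tau(t/T)^a\qquad(t\le T).$$
Since $g$ is $2\beta$-smooth, Lemma 1 yields $\|\tilde\nabla g(\hat w^s)\|_2\le\gamma\sigma_2(1+\xi_\tau(s/T)^a)$.

View $\hat w$ as a run with the original losses and with impulses $\eta_rY_s\tilde\nabla g(\hat w^s)/B$ in the rounds where $s=s_i(r)\ne\tau$. As $s\le r$, Lemma 2 gives
$$\|w^T-\hat w^T\|_2\le\frac{\sigma_2}{2\beta}\sum_{s\ne\tau}(\xi_s+\xi_\tau\zeta_s),\qquad\zeta_s:=\frac{2\beta\gamma\Gamma}BY_s\sum_{r<T:\ s_i(r)=s}\eta_r\le\xi_s .$$

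At every fixed convex combination of $w^T$ and $\hat w^T$, comparison with $\bar w^T$ shows that $\|\nabla g\|_2\le\sigma_2(1+\Xi)$. Put $\Xi_s=\Xi-\xi_s$. For $s\ne\tau$, maximality of $\xi_\tau$ gives $\xi_\tau\le\Xi_s$ and $\Xi\le2\Xi_s$. Therefore
$$\begin{aligned}\mathbb E\big[|g(w^T)-g(\hat w^T)|\bigm|\mathcal I\big]&\le\frac{\sigma_2^2}{2\beta}(1+\Xi)\sum_{s\ne\tau}(\xi_s+\xi_\tau\zeta_s)\\&\le\frac{\sigma_2^2}{2\beta}\sum_s\big(\xi_s+3\xi_s\Xi_s+2\zeta_s\Xi_s^2\big).\end{aligned}$$

The pair $(\xi_s,\zeta_s)$ is independent of $\Xi_s$, and $\sum_s\mathbb E\zeta_s\le2h\Gamma\log(eT)/(nN)$. Averaging over $\mathcal I$ and using (6),
$$\mathbb E|g(w^T)-g(\hat w^T)|\le\frac{\sigma_2^2}{2\beta}\varepsilon+\mathcal E.\tag{10}$$

**Step 2: the dominant use.** Condition on $\mathcal I$, on all samples other than $z$, and on the directions with stamps below $\tau$. Then $w:=\hat w^\tau=\bar w^\tau$ is fixed.

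Let $\Phi(x)$ be the output of the run $\bar w$ when message $(i,\tau)$ is replaced by the vector $x$. It depends neither on $z$ nor on the directions of that message. It is a run with $\ell_{i,\tau}=0$ and with impulses $-\eta_rx/M$ whenever $s_i(r)=\tau$. The conditional form of Lemma 2 gives
$$\|\Phi(x)-\Phi(y)\|_2\le\frac{\Gamma A_\tau}M|x-y|.$$

Define $H_z(x)=\mathbb E[g(\Phi(x))\mid z]$. This function is continuous in $x$, and it has mean zero for each fixed $x$. Assumption 2 gives $\|g(u)-g(u')\|_p\le\sigma_p|u-u'|$ for fixed $u,u'$. By Minkowski's inequality,
$$\|H_z(x)-H_z(y)\|_p\le\frac{\sigma_p\Gamma A_\tau}M|x-y|.\tag{11}$$

Write $\ell_{i,\tau}=\bar\ell+(Y_\tau/b_1)g$, where $\bar\ell$ does not depend on $z$. Put $G=\tilde\nabla\ell_{i,\tau}(w)$. Then $\hat w^T=\Phi(G)$. For any square-integrable $G^0$ that depends only on the directions of this message,
$$\mathbb Eg(\hat w^T)=\mathbb E[H_z(G)-H_z(G^0)].$$

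*Part (a).* Take $G^0=\tilde\nabla\bar\ell(w)$. Then $G-G^0$ lies in the span of the directions, and $\|G-G^0\|_2\le\gamma\sigma_2Y_\tau/b_1$ by Lemma 1(b). Lemma 3(a) and (11) give
$$|\mathbb Eg(\hat w^T)|\le C_{p,k}\frac{\sigma_p\sigma_2}\beta\,\xi_\tau .$$

*Part (b).* If $d\le2$, part (a) applies. Otherwise take $G^0=b_2^{-1}\sum_l\langle\nabla\bar\ell(w),v_l\rangle v_l$. Then $G-G^0=\sum_lc_l\omega_l$, where $c_l$ is a function of $(z,v_l)$. Smoothness of $\ell_{i,\tau}$ gives
$$|c_l|\le\frac1{b_2}\Big(\frac{Y_\tau}{b_1}|\nabla g(w)||v_l|^2+\frac{\beta\mu}2|v_l|^3\Big).$$
As $Y_\tau\ge1$, we get $\|\max_l|c_l|\|_2\le C(Y_\tau/b_1)(\sigma_2+b_1\beta\mu)$. Lemma 3(b) and (11) give
$$|\mathbb Eg(\hat w^T)|\le C\,\frac{\sigma_p(\sigma_2+b_1\beta\mu)}\beta\,\xi_\tau .$$

In both parts, remove the conditioning and use $\mathbb E\xi_\tau\le\mathbb E\Xi=\varepsilon$. Add (10), use $\sigma_2\le\sigma_p$, and average over $(i,j)$. This proves Theorem 3. The arguments here and in B.2 hold for every $D$, so Theorem 6 follows as well. ∎

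### B.5 Proofs of Theorem 4 and Theorem 5

By translation, let $w^1=0$. All clients have the same loss and distribution, and $\mathbf e$ denotes a fixed unit vector.

**Proof of Theorem 4(a).** Let $f(w;z)=-\frac\beta2|w|^2-z\langle\mathbf e,w\rangle$ with $z$ centered, and let $\bar z$ be the mean of all samples. By Lemma 1, $m_t=\mathbb E[\langle\mathbf e,w^t\rangle\mid S]$ satisfies
$$m_{t+1}=(1+a/t)m_t+a\bar z/(\beta t).$$
Thus $m_T=(\bar z/\beta)(\prod_{t<T}(1+a/t)-1)$, and
$$\mathrm{gen}=\mathbb E[\bar zm_T]=\frac{\mathbb Ez^2}{\beta nN}\Big(\prod_{t<T}(1+a/t)-1\Big).$$
Take $z=\pm\sigma$ with equal probability. For $p<2$, the constraint $\|z\|_p\le\sigma$ allows arbitrarily large $\mathbb Ez^2$. ∎

**Proof of Theorem 4(b).** We build one exceptional loss, and then spread copies of it over many scales.

*The exceptional loss.* Put $\delta=1/\log(eT)$ and $\kappa=c\delta\beta$. For $L\ge1/\kappa$, let
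$$U(x)=-\tfrac12(1-\delta)\beta|x|^2,\qquad\psi(x)=-\chi(x/L)\big(\langle\mathbf e,x\rangle+\tfrac\kappa2|x|^2\big).$$
For a small absolute $c$, the function $\psi$ is $\delta\beta$-smooth.

Let $x^t$ be the run in which sample $(1,1)$ has loss $U+\psi$, all other samples have loss $U$, and the difference quotients are replaced by directional derivatives.

First omit the cutoff, and let $Y_t$ count the uses of sample $(1,1)$. Then $m_t=\mathbb E[\langle\mathbf e,x^t\rangle\mid\mathcal I]$ satisfies
$$m_{t+1}=\Big(1+\frac{(1-\delta)a}t+\frac{\lambda\eta_t\kappa Y_t}B\Big)m_t+\frac{\lambda\eta_tY_t}B .$$
Since $T^{(1-\delta)a}\ge e^{-a}T^a$, we have $m_T\ge c_aY_1T^a/(\beta B)$. Using $\mathbb EY_1^2\ge B/(nN)$,
$$-\mathbb E\psi(x^T)\ge\frac\kappa2\mathbb Em_T^2\ge\frac{c_aT^{2a}}{\beta B\,nN\log(eT)}.\tag{12}$$

Now restore the cutoff. For each realization, the run and the value $\psi(x^T)$ are unchanged once $L$ is large. Uniformly in $L$, all loss gradients are bounded by $1+\beta|x|$, so $|x^T|$ has a square-integrable majorant. Also $|\psi(x)|\le|x|+\kappa|x|^2/2$. By dominated convergence, the final bound in (12) holds for some finite $L$, with a smaller $c_a$. Fix this $L$.

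*The distribution.* Choose an integer $J\ge11\beta^2L^2$, and put $q=\sigma^2/(3J)$. For a large $s$, let $s_j=2^js$ for $j=1,\dots,J$. Let $z=s_j$ with probability $q/s_j^2$, and $z=0$ otherwise. Define the $\beta$-smooth losses
$$f(w;0)=U(w),\qquad f(w;s_j)=U(w)+s_j^2\,\psi(w/s_j).$$
We have $|\nabla\psi(x)|\le(1+\beta|x|)\mathbf 1\{|x|\le2L\}$. Summing a geometric series gives, for every $w$,
$$\mathbb E|\nabla f(w;z)-\nabla U(w)|^2=q\sum_j|\nabla\psi(w/s_j)|^2\le q(2J+11\beta^2L^2)\le\sigma^2 .$$
Hence $\sigma_2\le\sigma$.

By symmetry among the samples,
$$\mathrm{gen}=q\sum_{j=1}^J\Big(\mathbb E\psi(w^T/s_j)-\mathbb E[\psi(w^T/s_j)\mid z_{11}=s_j]\Big).$$
Let $s\to\infty$, and recall that $\psi$ is bounded and continuous.

In the first expectation, all samples are $0$ with probability tending to one. On that event $w^T$ does not depend on $s$, so the expectation tends to $\psi(0)=0$.

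In the second, all other samples are $0$ with probability tending to one. On that event, $w^t/s_j$ is the FedZO run with losses $U+\psi$ and $U$ and smoothing parameter $\mu/s_j$. It converges pathwise to $x^t$.

Thus $\mathrm{gen}\to-\frac{\sigma^2}3\mathbb E\psi(x^T)$, and (12) proves the claim for large $s$. ∎

**Proof of Theorem 5.** In this construction, the first sample steers the output onto a small dip in its own loss.

For a large $\Lambda$, define
$$x_1=\frac{a\Lambda}2,\qquad y_1=0,\qquad y_{t+1}=y_t+\frac at\big(\Lambda+(y_t-x_1)_+\big),\qquad x_2=\frac{y_{T-1}+y_T}2 .$$
For $T\ge3$ we have $0<x_1<y_2<\dots<y_{T-1}<x_2<y_T$, and all gaps are proportional to $\Lambda$. Let $U(w)=\sum_{l=1}^d\varphi(w_l)$, where
$$\varphi'(x)=-\beta\big(\Lambda+(\min\{x,x_2\}-x_1)_+\big).$$

For $\sigma_0>0$, put $P=a\prod_{t=2}^{T-1}(1+a/t)\asymp T^a$ and $R=\sigma_0P/\beta$. Let $0<r\le R/4$, let $z$ be uniform in the unit ball, and let $\mathbf 1$ be the all-ones vector. Define
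$$f(w;z)=U(w)-\sigma_0\,\chi\Big(\frac{c\beta w}{\sigma_0}\Big)\langle z,w\rangle-c\beta r^2\,\chi\Big(\frac{w-y_T\mathbf 1-Rz}r\Big).$$
For large $\Lambda$, the second term is supported where all coordinates are below $x_1$, and the third where all coordinates exceed $x_2$. The function $U$ is affine on each of these regions. Hence $f$ is $\beta$-smooth for a small absolute $c$.

Let $z_*$ be the sample drawn in round 1. Then $w^2=y_2\mathbf 1+(a\sigma_0/\beta)z_*$. For large $\Lambda$, all coordinates of $w^2,\dots,w^{T-1}$ lie in $(x_1,x_2)$. There, round $t$ multiplies the deviation from $y_t\mathbf 1$ by $1+a/t$, whichever sample is drawn. Thus $w^T=y_T\mathbf 1+Rz_*$.

All other samples are independent of $w^T$ and contribute zero to gen. A fixed point lies in the support of the third term with probability at most $(2r/R)^d\le1/2$. Therefore
$$\mathrm{gen}\ge\frac{c\beta r^2}{2nN},\qquad\sigma_p\le C\big(\sigma_0+\beta r(2r/R)^{d/p}\big).\tag{13}$$

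Take $r=\frac{\sigma_0}{2\beta}P^{d/(d+p)}$, which is at most $R/4$ for large $T$. Then $\beta r(2r/R)^{d/p}=\sigma_0/2$. Choosing $\sigma_0$ as a small absolute multiple of $\sigma$ proves the theorem. ∎

**Proof of Remark 2.** In the last example, $F-F_S$ is uniformly bounded and continuous. As $b_2\to\infty$ and $\mu\to0$, the FedZO iterates converge in probability to the first-order iterates, by the law of large numbers and smoothness. So gen converges too. Also $h\to a$, which gives $\varepsilon\asymp T^a/(nN)$ for fixed $a$, and $\mathcal E$ is negligible for large $nN$. A constant in Theorem 3(b) that is uniform in $b_2$ would therefore contradict Theorem 5 for large $T$.

For the second claim, take $r=R/4$ and $T^a\asymp d^\theta$. Since $d^\theta2^{-d/p}\le C_\theta p^\theta$, (13) gives $\sigma_p\le C\sigma_0p^\theta$ for all $p\ge1$. The noise is thus sub-Weibull with $K\asymp\sigma_0$. At the same time, (13) gives $\mathrm{gen}\ge c\,d^\theta K^2T^a/(\beta nN)$, with $c$ independent of $d$. ∎
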